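# Minimax rates for marginal effects in factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Beyhum (2024), a continuous treatment moves the loadings of an outcome on latent factors, which are learned from $L$ auxiliary series observed at $T$ dates. His root-$T$ theory for the average marginal effect requires $\sqrt T/L\to0$. We determine the best attainable rate as a function of $T$ and $L$. Our setting has strong factors, loadings in a known finite basis, a bounded treatment with density bounded above and below, and no intercept or controls. The errors are unpredictable from the past, the factors and the treatment, and their weak cross-sectional correlation is unknown.

With two or more factors, the minimax error is of order $T^{-1/2}+L^{-1}$, so the plug-in rate cannot be improved. With one factor it is $T^{-1/2}+(LT)^{-1/3}$, so a single noisy series already gives cube-root consistency. Both rates follow from one formula that also covers convex restrictions on confounding. The optimal estimator uses sequentially chosen functions of the treatment as instruments and needs no relevance condition.

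*Keywords:* average marginal effects, factor models, minimax lower bounds, weak instruments, approachability.

## 1 Introduction

We ask how accurately the effect of a continuous treatment $d_t\in[0,1]$ can be learned when it operates through $R$ unobserved factors $f_t$. Following Beyhum (2024), the potential outcomes of a unit and an auxiliary panel $x_t\in\mathbb R^L$ satisfy
$$y_t(d)=\lambda_*(d)^\top f_t+u_t,\qquad x_t=\Lambda f_t+e_t. \tag{1}$$
The loading curve $\lambda_*$ lies in the span of finitely many known functions. The data are $(y_t,d_t,x_t)$ for $t=1,\dots,T$, with $y_t=y_t(d_t)$. The target is the average marginal effect (AME)
$$\Delta=\mathbb E[\lambda_*'(d_t)^\top f_t].$$

Beyhum extracts the factors by principal components, regresses the outcome on their interactions with the basis functions, and plugs the result into $\Delta$. He proves root-$T$ asymptotic normality when $\sqrt T/L\to0$. This leaves open whether the condition belongs to his estimator or to the problem, and what can be achieved when it fails.

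The answer depends on how the treatment is related to the factors. When dates are independent, the relevant object is the *confounding function* $\nu(d)=\rho(d)\mathbb E[f_t\mid d_t=d]$, where $\rho$ is the density of $d_t$. It satisfies
$$\rho(d)\,\mathbb E[y_t\mid d_t=d]=\nu(d)^\top\lambda_*(d),\qquad \Delta=\int_0^1\nu^\top\lambda_*'. \tag{2}$$
Because the entries of $e_t$ may be weakly correlated, a share of order $1/L$ of the variance of the factors can be relabelled as idiosyncratic. Doing so rescales $\lambda_*$, and the only trace in the data may be a change in $\nu^\top\lambda_*$.

With two factors, $\nu$ can be orthogonal to $\lambda_*$ everywhere without being orthogonal to $\lambda_*'$. The AME then moves and the distribution of the data does not. With one factor, the product $\nu\lambda_*$ is small only if $\nu$ is small or concentrated where $\lambda_*$ nearly vanishes. In both cases the AME turns out to be small as well, which limits the damage from weak identification.

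**Contributions.** We work with strong factors, no intercept or controls, and errors that have mean zero given the past, the factors and the treatment. Section 3.1 lists all conditions. Under them we obtain the following rates, with matching upper and lower bounds and no logarithmic factors.

| Factors | Restriction on the bounded function $\nu$ | Minimax error |
|---|---|---|
| $R\ge2$ | none, or any Hölder smoothness | $T^{-1/2}+L^{-1}$ |
| $R=1$ | none | $T^{-1/2}+(LT)^{-1/3}$ |
| $R=1$, polynomial basis | Hölder smoothness $s$ | $T^{-1/2}\max(1,\sqrt T/L)^{1/(2s+3)}$ |

These are special cases of Theorem 1. It gives the minimax rate for every bounded convex class of confounding functions that is stable under linear contractions of the factors. It also implies a dichotomy: over any such class, root-$T$ estimation is possible either for every $L\ge R$, or exactly when $\sqrt T/L$ stays bounded.

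The main difficulty is the upper bound. Functions of the treatment are valid instruments, but they may be arbitrarily weak, and the best ones depend on $\nu$, which can be too rough to estimate. We choose them one date at a time, without estimating $\nu$.

Three extensions show how far the results reach:

- With one factor and loadings in a Sobolev ball of order three, the rate is $T^{-1/3}$ whether one observes a single noisy series or the factor itself.
- An unknown intercept restores the $1/L$ lower bound for one factor.
- In a four-factor example with a common treatment, the $1/L$ bound survives any number of outcome units.

**Related literature.** The condition $\sqrt T/L\to0$ comes from Bai and Ng (2006). Gonçalves and Perron (2014, 2020) and Jiang, Uematsu and Yamagata (2025) derive and correct the bias of factor-augmented regressions when it fails. Our results show that, for the AME with $R\ge2$, no correction works uniformly under weak cross-sectional dependence alone. Lower bounds for factor regressions appear in Bing, Bunea and Wegkamp (2022) for coefficients and in Fan and Gu (2024) for prediction. They do not involve loadings that depend on a treatment. Exchanging Gaussian variance between signal and noise is a classical device in errors-in-variables models (Reiersøl, 1950).

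Instruments built from correctly measured regressors go back to Lewbel (1997); see also Ben-Moshe, D'Haultfœuille and Lewbel (2017). The closest work is Miles, Valeri and Coull (2024). They instrument mismeasured confounders with functions of the exposure, allow exposure-dependent coefficients, and obtain root-$T$ normality under a rank condition. We impose no rank condition and find the rates that remain attainable uniformly.

Describing a minimax rate by a modulus of continuity follows Donoho and Liu (1991). Their attainability result for linear functionals on convex models does not apply directly, since (2) is bilinear in two unknown functions. Correcting a plug-in estimator by weighted residuals is familiar from Hirshberg and Wager (2021). Deshpande, Mackey, Syrgkanis and Taddy (2018) build such weights sequentially to obtain a martingale. Their weights use the current regressor, which here is endogenous, so we choose ours by the approachability strategy of Blackwell (1956). As in Fan and Liao (2022), we only need the projection of the panel to retain the factors.

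**Outline.** Section 2 describes the estimator and Section 3 states the rates. Section 4 contains the extensions and Section 5 concludes. Proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\sigma_k(\cdot)$ for the $k$th largest singular value. Integrals without limits are Lebesgue integrals over $[0,1]$, and $\|g\|_2^2=\int g^2$. Positive constants $c,C$ may change between lines. They depend on $R$, the basis, and the bound $B$ and class $\mathcal M$ of Section 3.1, but never on $T$ or $L$. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 Estimation

Let $\varphi=(\varphi_0,\dots,\varphi_J)^\top$ collect known, linearly independent, three times continuously differentiable functions on $[0,1]$ whose span contains the affine functions. We scale them so that $\|\varphi(d)\|\le1$ and $\|\varphi'(d)\|\le1$. For $\theta=(\theta_0^\top,\dots,\theta_J^\top)^\top\in\mathbb R^{(J+1)R}$, put
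$$p_\theta(d)=\sum_{j=0}^J\varphi_j(d)\theta_j.$$
The loading curve is $\lambda_*=p_\gamma$ for an unknown $\gamma$. The number of factors is known.

Set $T_0=\lfloor T/2\rfloor$ and $n=T-T_0$. Let the columns of $\widehat U$ be $R$ orthonormal leading eigenvectors of $\widehat\Sigma=T_0^{-1}\sum_{t\le T_0}x_tx_t^\top$. For $t>T_0$, define
$$\widehat f_t=L^{-1/2}\widehat U^\top x_t,\qquad \widehat w_t=\varphi(d_t)\otimes\widehat f_t,\qquad \widehat z_t=\varphi'(d_t)\otimes\widehat f_t.$$
Let $\widehat\gamma$ be the minimum-norm least squares coefficient of $y_t$ on $\widehat w_t$ over these dates. Given functions $g_t$, we form
$$\widetilde\Delta=\frac1n\sum_{t>T_0}\widehat\gamma^\top\widehat z_t+\frac1n\sum_{t>T_0}g_t(d_t)\,(y_t-\widehat\gamma^\top\widehat w_t). \tag{3}$$
The first term is a split-sample version of Beyhum's estimator. The second corrects it, using $g_t(d_t)$ as an instrument.

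The error in $\widehat\gamma$ enters (3) through the imbalance $\sum_t(\widehat z_t-g_t(d_t)\widehat w_t)$, which we want to keep small. A *rule* is a measurable map $(\theta,d)\mapsto g_\theta(d)$ that assigns an instrument to every unit vector $\theta$. Starting from $S_{T_0}=0$, we set
$$\theta_t=\frac{S_{t-1}}{\|S_{t-1}\|},\qquad g_t=g_{\theta_t},\qquad S_t=S_{t-1}+\widehat z_t-g_t(d_t)\widehat w_t, \tag{4}$$
with $g_t=0$ when $S_{t-1}=0$. Each instrument only has to control the direction in which the past imbalance points.

For one factor we use the explicit rule
$$g_\theta=\frac{p_\theta\,p_\theta'}{p_\theta^2+h^2|p_\theta'|},\qquad h=\min\{1,(L^2/T)^{1/3}\}, \tag{5}$$
with $0/0=0$. It is a regularized logarithmic derivative of $p_\theta$. Rules for other classes are constructed in Lemma B.3.

**Algorithm 1.**

1. Compute $\widehat U$ from the first $T_0$ dates.
2. Compute $\widehat w_t$, $\widehat z_t$ and $\widehat\gamma$ on the remaining dates.
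3. Run the recursion (4).
4. Let $\widehat\Delta$ be (3) truncated to $[-2B^2,2B^2]$, with $B$ as in Assumption 1 below.

## 3 Theory

All bounds are nonasymptotic and hold for $T\ge2$ and $L\ge R$.

### 3.1 Assumptions

#### 3.1.1 Assumptions on the factor model

Let $\mathcal F_t$ be generated by $(d_s,f_s,u_s,e_s)_{s\le t}$, and let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $d_t$.

**Assumption 1.** *The process $(d_t,f_t,u_t,e_t)_{t\in\mathbb Z}$ is strictly stationary. For a constant $B\ge1$, the following hold almost surely.*

*(i) $\mathbb E[u_t\mid\mathcal G_t,f_t]=0$ and $\mathbb E[e_t\mid\mathcal G_t,f_t,u_t]=0$.*

*(ii) Given $\mathcal F_{t-1}$, the treatment has a density $\rho_t$ on $[0,1]$ with $1/B\le\rho_t\le B$.*

*(iii) $\mathbb E[f_tf_t^\top\mid\mathcal G_t]\succeq I_R/B$, and $\mathbb E[\|f_t\|^4+u_t^4+(a^\top e_t)^4\mid\mathcal G_t]\le B$ for all unit vectors $a$.*

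*(iv) $\Lambda^\top\Lambda=LI_R$, and $\|\mathbb E[e_te_t^\top\mid\mathcal F_{t-1}]\|_{\rm op}\le\frac L2\,\sigma_R(\mathbb E[f_tf_t^\top\mid\mathcal F_{t-1}])$.*

*(v) $\|\gamma\|\le B$, and $\operatorname{var}\big(\sum_{t=1}^k\lambda_*'(d_t)^\top f_t\big)\le Bk$ for all $k$.*

Part (iii) bounds the eigenvalues of the covariance of $e_t$ and leaves its pattern free. Part (iv) normalizes strong factors. Its inequality follows from (iii) once $L\ge2B^{3/2}$. The factors and the treatment may be serially dependent, and the errors may be heteroskedastic.

Part (i) is stronger than Beyhum's orthogonality conditions. It excludes serially correlated errors, and also treatments that respond to $e_t$, which his simulations allow. Our upper bounds use these restrictions. The lower bounds automatically carry over to any larger model.

#### 3.1.2 Assumptions on confounding

With serial dependence, the confounding function is
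$$\nu_t(d)=\rho_t(d)\,\mathbb E[f_t\mid\mathcal F_{t-1},d_t=d].$$

**Assumption 2.** *Almost surely, $\nu_t\in\mathcal M$. Here $\mathcal M$ is a known, convex, uniformly bounded set of measurable functions from $[0,1]$ to $\mathbb R^R$. Moreover, $K\nu\in\mathcal M$ whenever $\nu\in\mathcal M$ and $K$ is an $R\times R$ matrix with $\|K\|_{\rm op}\le1$.*

The last requirement reflects that factors are recovered only up to a linear transformation.

The main examples are the Hölder balls $\mathcal H_s$ of a fixed radius $A>0$. For $s>0$ and $k=\lceil s\rceil-1$, their elements have derivatives of orders $0,\dots,k$ bounded in norm by $A$, and satisfy $\|\nu^{(k)}(d)-\nu^{(k)}(\tilde d)\|\le A|d-\tilde d|^{s-k}$.

The ball $\mathcal H_0$ contains all measurable functions bounded in norm by $A$. Assumption 1 gives $\|\nu_t(d)\|\le B^{5/4}$, so $\mathcal H_0$ with that radius imposes no further restriction.

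### 3.2 Minimax rates

Define the minimax risk
$$\mathfrak R(T,L)=\inf_{\widehat\Delta}\ \sup\ \mathbb E|\widehat\Delta-\Delta|.$$
The infimum is over all estimators, and the supremum is over all models (1) satisfying Assumptions 1 and 2. The risk is governed by the modulus
$$\omega(\varepsilon)=\sup\Big\{\Big|\int\nu^\top p_\theta'\Big|:\ \nu\in\mathcal M,\ \|\theta\|\le1,\ \|\nu^\top p_\theta\|_2\le\varepsilon\Big\}.$$
By (2), it measures how far a change in the loadings can move the AME while barely moving the regression of the outcome on the treatment. If $\omega\equiv0$, then $\Delta=0$ throughout the model, and we exclude this case.

**Theorem 1.** *There is a constant $B_0$, depending only on $R$, such that under Assumptions 1 and 2 with $B\ge B_0$ and $\omega\not\equiv0$,*
$$\mathfrak R(T,L)\asymp\frac1{\sqrt T}+\frac1L\,\omega\Big(\frac L{\sqrt T}\Big).$$
*Algorithm 1 attains this rate with a rule that depends only on $\mathcal M$, $\varphi$, $T$ and $L$.*

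The lower bound uses independent dates, a uniform treatment and conditionally Gaussian factors and errors. In it, $e_t$ is independent of everything else and its covariance has absolute row sums at most 2. The competing models share the same $\Lambda$ and $\nu$, so revealing these would not improve the worst-case rate.

**Corollary 1.** *Under the conditions of Theorem 1, exactly one of the following holds.*

*(i) The ratio $\omega(\varepsilon)/\varepsilon$ is bounded, and $\mathfrak R(T,L)\asymp T^{-1/2}$ for all $L\ge R$.*

*(ii) The ratio is unbounded. Along any sequence $L=L_T$, we then have $\mathfrak R(T,L)=O(T^{-1/2})$ if and only if $\sqrt T/L=O(1)$.*

No restriction of this kind can therefore produce an intermediate threshold such as $L\asymp T^{1/4}$. Case (i) occurs with one factor when the basis is polynomial and $\mathcal M$ is a ball of polynomials of fixed degree; see (B.3). All Hölder balls fall under case (ii).

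**Theorem 2.** *Let Assumptions 1 and 2 hold with $B\ge B_0$ and $\mathcal M=\mathcal H_s$.*

*(i) If $R=1$ and $s=0$, then*
$$\mathfrak R(T,L)\asymp T^{-1/2}+(LT)^{-1/3},$$
*and the rule (5) attains this rate.*

*(ii) If $R=1$, $s>0$ and $\varphi$ spans the polynomials of degree at most $J$, then*
$$\mathfrak R(T,L)\asymp T^{-1/2}\max\big(1,\sqrt T/L\big)^{1/(2s+3)}.$$

*(iii) If $R\ge2$ and $s\ge0$, then*
$$\mathfrak R(T,L)\asymp T^{-1/2}+L^{-1},$$
*and the uncorrected estimator, with $g_\theta=0$, attains this rate. Moreover, two models in the class generate the same distribution of the data while their AMEs differ by $c/L$.*

By part (iii), Beyhum's condition is also necessary for centred normality. If $\sqrt T/L$ has a positive limit, no estimator makes $\sqrt T(\widehat\Delta-\Delta)$ converge to a centred normal law under both of these models.

Part (i) is a strict improvement on the plug-in. Take $\Lambda$ equal to a vector of ones, with $f_t\sim\mathcal N(1,5)$, $e_t\sim\mathcal N(0,I_L)$, $u_t$ and $d_t$ mutually independent and independent over time. For fixed $L$, the first principal component tends to a multiple of the cross-sectional mean of $x_t$. That mean has second moment $6+1/L$, while its cross moment with $f_t$ is 6. The plug-in thus converges to $6L\Delta/(6L+1)$. Algorithm 1 converges to $\Delta$ at rate $T^{-1/3}$ or faster.

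## 4 Extensions

**Nonparametric loadings.** The rule (5) uses only three derivatives of $p_\theta$, so the basis need not be finite. Let $H^3$ be the Sobolev space on $[0,1]$ with norm $\|p\|_{H^3}^2=\sum_{j=0}^3\|p^{(j)}\|_2^2$.

**Theorem 3.** *Let $R=1$ and $B\ge B_0$. Impose Assumption 1 with $\|\lambda_*\|_{H^3}\le B$ in place of $\lambda_*=p_\gamma$ and $\|\gamma\|\le B$, and drop Assumption 2. The minimax risk is of order $T^{-1/3}$, uniformly in $L\ge1$. It remains of this order if $f_t$ is observed.*

In this class, one series with unknown noise variance gives the same minimax rate as the factor itself.

**An intercept.** The gain from having one factor depends on the form of (1). An unknown intercept, as in Beyhum's application, acts like a second factor.

**Proposition 1.** *Let $R=1$, $s\ge0$ and $B\ge B_0$, and add an unknown constant $\alpha\in[-1,1]$ to the outcome equation. Two models satisfying Assumptions 1 and 2 with $\mathcal M=\mathcal H_s$ generate the same distribution of the data while their AMEs differ by $c/L$.*

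**Large panels.** Beyhum also considers $N$ outcome units. He estimates the population AME at rate $N^{-1/2}$ under conditions that include $\sqrt N/L\to0$. His expansion for the time-specific AME contains a term of order $L^{-1/2}$.

One might hope that additional outcomes could replace auxiliary series. This can fail when the units share a treatment, such as a policy rate.

**Proposition 2.** *Let $R=4$, $L\ge4$ and $y_{it}=\lambda_*(d_t)^\top f_t+u_{it}$ for $i=1,\dots,N$, with independent standard normal $u_{it}$. There are two models with affine $\lambda_*$, independent dates, $\Lambda^\top\Lambda=LI_4$, and Gaussian $e_t$ whose covariance has absolute row sums at most 5, such that for all $N$ and $T$:*

*(i) the data have the same distribution in both, and the AMEs differ by $1/(11L)$;*

*(ii) in the first model, every estimator of the time-specific AME $\Delta_t=\lambda_*'(d_t)^\top f_t$ has mean squared error at least $1/(3L)$, even if all parameters are known.*

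## 5 Conclusion

Under our assumptions, the number of factors decides whether the plug-in rate can be improved. With two or more factors it is optimal over every Hölder class. With one factor and no intercept, the treatment itself carries enough information to improve it polynomially when $L\ll\sqrt T$. In both cases, a root-$T$ rate over a Hölder class needs at least of order $\sqrt T$ series.

We have established rates only, and leave open the limiting distribution of the corrected estimator. Our lower bound for one factor uses a heteroskedastic outcome error, so faster rates may be possible under known homoskedasticity. Proposition 2 does not cover treatments that vary independently across units.

# Appendix

## A Preliminaries

**The modulus.** The function $\omega$ is nondecreasing and bounded. Let $\nu\in\mathcal M$ and $\|\theta\|\le1$. Shrinking $\theta$ until the constraint in the definition of $\omega$ holds gives
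$$\Big|\int\nu^\top p_\theta'\Big|\le\omega(\varepsilon)\max\big(1,\|\nu^\top p_\theta\|_2/\varepsilon\big). \tag{A.1}$$
In particular, $\omega(\varepsilon)/\varepsilon$ is nonincreasing.

**Le Cam's two-point bound.** Let two models have AMEs $\Delta_0,\Delta_1$ and data distributions $P_0,P_1$. The triangle inequality gives
$$\mathbb E_0|\widehat\Delta-\Delta_0|+\mathbb E_1|\widehat\Delta-\Delta_1|\ge|\Delta_1-\Delta_0|\,(1-\mathrm{TV}(P_0,P_1)).$$
By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, it follows that
$$\mathrm{KL}(P_0,P_1)\le\tfrac12\quad\Longrightarrow\quad\max_{j}\mathbb E_j|\widehat\Delta-\Delta_j|\ge|\Delta_1-\Delta_0|/4. \tag{A.2}$$

**A Gaussian family.** Split the $L$ series into $R$ groups of sizes $L_r\ge L/(2R)$. A series in group $r$ has loading $\sqrt{L/L_r}$ on factor $r$ and zero on the others. Then $\Lambda^\top\Lambda=LI_R$, and the rows of $\Lambda$ have norm at most $\sqrt{2R}$. The matrix $\Lambda\Lambda^\top/L$ is nonnegative with row sums 1.

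Let $\nu$ and $p$ be functions into $\mathbb R^R$ bounded in norm by 1, and let $0\le\kappa\le1/(5L)$. In the model $P(\nu,p,\kappa)$, dates are independent, $d_t$ is uniform and $\lambda_*=(1+\kappa)p$. Given $d_t=d$, the following variables are independent:
$$f_t\sim\mathcal N\Big(\nu(d),\frac{5}{1+\kappa}I_R\Big),\qquad u_t\sim\mathcal N\big(0,\,2-5\kappa\|p(d)\|^2\big),\qquad e_t\sim\mathcal N\Big(0,\,I_L+\frac{5\kappa}{1+\kappa}\Lambda\Lambda^\top\Big).$$

The variance of $u_t$ lies in $[1,2]$, and that of each factor lies in $[25/6,5]$. The covariance of $e_t$ has row sums, and hence operator norm, at most 2. So if $p=p_\theta$ with $\|\theta\|\le1$, Assumption 1 holds for all $B\ge B_0$, where $B_0\ge2$ depends only on $R$. The confounding function is $\nu$ and the AME is $(1+\kappa)\int\nu^\top p'$.

Given $d_t=d$, and suppressing that argument, direct calculation gives
$$\begin{pmatrix}x_t\\y_t\end{pmatrix}\sim\mathcal N\left(\begin{pmatrix}\Lambda\nu\\(1+\kappa)\nu^\top p\end{pmatrix},\ \begin{pmatrix}I_L+5\Lambda\Lambda^\top&5\Lambda p\\5p^\top\Lambda^\top&2+5\|p\|^2\end{pmatrix}\right). \tag{A.3}$$
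Only the mean of $y_t$ depends on $\kappa$. The variance of $y_t$ given $(x_t,d_t)$ is at least 2, as the case $\kappa=0$ shows. Therefore the data distributions satisfy
$$\mathrm{KL}\big(P(\nu,p,0),P(\nu,p,\kappa)\big)\le T\kappa^2\|\nu^\top p\|_2^2/4. \tag{A.4}$$

## B Useful lemmas on the factors and the instruments

For $t>T_0$, write $\widehat f_t=Kf_t+\eta_t$, where
$$K=L^{-1/2}\widehat U^\top\Lambda,\qquad \eta_t=L^{-1/2}\widehat U^\top e_t.$$
The matrix $K$ is $\mathcal F_{T_0}$-measurable and $\|K\|_{\rm op}\le1$.

**Lemma B.1.** *Under Assumption 1, there is an event $\mathcal E\in\mathcal F_{T_0}$ with $\mathbb P(\mathcal E^c)\le C/T$ on which $\sigma_R(K)\ge c$.*

**Proof.** Let $\Sigma$, $\Sigma_F$ and $\Sigma_e$ be the averages over $t\le T_0$ of the conditional expectations, given $\mathcal F_{t-1}$, of $x_tx_t^\top$, $f_tf_t^\top$ and $e_te_t^\top$. By Assumption 1(i), $\Sigma=\Lambda\Sigma_F\Lambda^\top+\Sigma_e$.

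Put $\mu=\sigma_R(\Sigma_F)$. We have $\mu\ge1/B$ and $\|\Sigma_F\|_{\rm op}\le\sqrt B$. The operator norm is convex and the smallest eigenvalue is concave, so Assumption 1(iv) gives $\|\Sigma_e\|_{\rm op}\le L\mu/2$.

Assumption 1(iii) gives $\mathbb E\|x_t\|^4\le CL^2$. Martingale differences are orthogonal, so $\mathbb E\|\widehat\Sigma-\Sigma\|^2\le CL^2/T$. Hence the event $\mathcal E=\{\|\widehat\Sigma-\Sigma\|\le L/(8B)\}$ has the required probability.

On $\mathcal E$, Weyl's inequality yields, for every unit $a\in\mathbb R^R$,
$$L\mu-\frac L{8B}\le\sigma_R(\widehat\Sigma)\le a^\top\widehat U^\top\widehat\Sigma\widehat Ua\le L\sqrt B\,\|K^\top a\|^2+\frac{L\mu}2+\frac L{8B}.$$
Thus $\|K^\top a\|^2\ge1/(4B^{3/2})$. ∎

We say that a rule has *bias $b\ge0$ and size $\Gamma$* if, for all unit $\theta$,
$$\sup_{\nu\in\mathcal M}\int\nu^\top(p_\theta'-g_\theta p_\theta)\le b\qquad\text{and}\qquad\|g_\theta\|_2\le\Gamma.$$

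**Lemma B.2.** *Under Assumptions 1 and 2, Algorithm 1 with such a rule satisfies*
$$\mathbb E|\widehat\Delta-\Delta|\le C\Big\{\frac{1+\Gamma}{\sqrt T}+b\Big(\frac1L+\frac1{\sqrt T}\Big)\Big\}.$$

**Proof.** All sums run over $t>T_0$. Write $\overline{\mathbb E}[Z]=\mathbb E[Z1_{\mathcal E}]$. Since $\mathcal E\in\mathcal F_{T_0}$, martingale differences after date $T_0$ remain orthogonal under $\overline{\mathbb E}$.

On $\mathcal E$, define $\gamma_K$ by $p_{\gamma_K}=(K^\top)^{-1}\lambda_*$. Then $\|\gamma_K\|\le C$ and
$$y_t=\gamma_K^\top\widehat w_t+v_t,\qquad v_t=u_t-p_{\gamma_K}(d_t)^\top\eta_t.$$
By Assumption 1(i), both $v_t$ and $\eta_t$ have mean zero given $\mathcal G_t$, and
$$\mathbb E[\widehat f_tv_t\mid\mathcal G_t]=-\mathbb E[\eta_t\eta_t^\top\mid\mathcal G_t]\,p_{\gamma_K}(d_t).$$
Assumption 1(iii) gives $\mathbb E[\|\eta_t\|^4\mid\mathcal G_t]\le C/L^2$. Consequently, on $\mathcal E$,
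$$\mathbb E[\|\widehat f_t\|^4+v_t^4\mid\mathcal G_t]\le C,\qquad \|\mathbb E[\widehat f_tv_t\mid\mathcal G_t]\|\le C/L. \tag{B.1}$$

*Step 1: least squares.* On $\mathcal E$, we have $\mathbb E[\widehat f_t\widehat f_t^\top\mid\mathcal G_t]\succeq KK^\top/B$. Since $\rho_t\ge1/B$ and $\int\varphi\varphi^\top$ is positive definite, $\mathbb E[\widehat w_t\widehat w_t^\top\mid\mathcal F_{t-1}]\succeq c_1I$ for a constant $c_1>0$. Let
$$\mathcal E'=\Big\{n^{-1}\sum\widehat w_t\widehat w_t^\top\succeq c_1I/2\Big\}.$$
Chebyshev's inequality and (B.1) give $\mathbb P(\mathcal E\setminus\mathcal E')\le C/T$.

On $\mathcal E\cap\mathcal E'$, we have $\|\widehat\gamma-\gamma_K\|\le C\|n^{-1}\sum\widehat w_tv_t\|$. By (B.1), each $\widehat w_tv_t$ has a conditional mean of norm at most $C/L$ and a bounded conditional second moment. Therefore
$$\overline{\mathbb E}\big[\|\widehat\gamma-\gamma_K\|^21_{\mathcal E'}\big]\le C(L^{-2}+T^{-1}). \tag{B.2}$$

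*Step 2: the imbalance.* This step is Blackwell's argument. Let $\xi_t=S_t-S_{t-1}$. The vector $\theta_t$ and the function $g_t$ are known at date $t-1$, and $K\nu_t\in\mathcal M$. Hence, when $S_{t-1}\ne0$,
$$\mathbb E[S_{t-1}^\top\xi_t\mid\mathcal F_{t-1}]=\|S_{t-1}\|\int(K\nu_t)^\top(p_{\theta_t}'-g_tp_{\theta_t})\le b\|S_{t-1}\|.$$
The resulting inequality is trivial when $S_{t-1}=0$. By (B.1) and $\rho_t\le B$, we also have on $\mathcal E$
$$\mathbb E[\|\xi_t\|^2\mid\mathcal F_{t-1}]\le V:=C(1+\Gamma^2).$$

Let $a_k^2=\overline{\mathbb E}\|S_{T_0+k}\|^2$. Then $a_0=0$ and
$$a_k^2\le a_{k-1}^2+2ba_{k-1}+V\le(a_{k-1}+b)^2+V.$$
If $a_{k-1}\le b(k-1)+\sqrt{V(k-1)}$, this gives
$$a_k^2\le\big(bk+\sqrt{V(k-1)}\big)^2+V\le\big(bk+\sqrt{Vk}\big)^2.$$
By induction, $a_n/n\le b+C(1+\Gamma)/\sqrt T$.

*Step 3: conclusion.* On $\mathcal E$, substituting for $y_t$ in (3) gives
$$\widetilde\Delta-\Delta=\Big(\frac1n\sum\lambda_*'(d_t)^\top f_t-\Delta\Big)+\frac1n\sum\big\{p_{\gamma_K}'(d_t)^\top\eta_t+g_t(d_t)v_t\big\}+(\widehat\gamma-\gamma_K)^\top\frac{S_T}n.$$
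We bound the expected absolute value of each term on $\mathcal E\cap\mathcal E'$.

- The first contributes at most $C/\sqrt T$, by Assumption 1(v).
- The second averages martingale differences with conditional variance at most $C(1+\Gamma^2)$, so it contributes at most $C(1+\Gamma)/\sqrt T$.
- By the Cauchy–Schwarz inequality, (B.2) and Step 2, the third contributes at most $C(L^{-1}+T^{-1/2})\{b+(1+\Gamma)/\sqrt T\}$.

Since $|\Delta|\le2B^2$, truncation cannot increase the error. The complement of $\mathcal E\cap\mathcal E'$ contributes at most $C/T$. ∎

**Lemma B.3.** *For $\mathcal M$ as in Assumption 2 and any $\varepsilon,\delta>0$, there is a rule with bias $\omega(\varepsilon)+\delta$ and size $\omega(\varepsilon)/\varepsilon$.*

**Proof.** We use the following case of Sion's (1958) theorem. Let $X$ and $Y$ be convex subsets of topological vector spaces, with $X$ compact. If $F$ is continuous and affine in each argument separately, then $\min_X\sup_YF=\sup_Y\min_XF$.

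Fix a unit $\theta$ and put $\Gamma=\omega(\varepsilon)/\varepsilon$. Take $X=\{g:\|g\|_2\le\Gamma\}$ with the weak topology, $Y=\mathcal M$ with the topology of mean-square convergence, and $F(g,\nu)=\int\nu^\top(p_\theta'-gp_\theta)$. By (A.1),
$$\min_{g\in X}F(g,\nu)=\int\nu^\top p_\theta'-\Gamma\|\nu^\top p_\theta\|_2\le\omega(\varepsilon).$$
So a single $g\in X$ satisfies $F(g,\nu)\le\omega(\varepsilon)$ for all $\nu\in\mathcal M$.

Changing $\theta$ to $\tilde\theta$ changes $F$ by at most $C(1+\Gamma)\|\theta-\tilde\theta\|$. Choose such a $g$ for each point of a sufficiently fine finite net of the unit sphere. Assign to every $\theta$ the instrument of its nearest net point, breaking ties in a fixed order. This rule is measurable and has the stated bias and size. ∎

The next lemma analyses the rule (5). Its summation over monotonicity intervals is in the spirit of the estimates for roots of smooth functions in Colombini, Jannelli and Spagnolo (1983) and Ghisi and Gobbino (2013).

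**Lemma B.4.** *Let $p\in H^3$, $h>0$ and $g=pp'/(p^2+h^2|p'|)$, with $0/0=0$. Put $Q=2\sup|p'|^{1/2}+(\int|p'''|)^{1/2}$. Then*
$$\int|p'-gp|\le\pi Qh,\qquad\int g^2\le\pi Q/h.$$

**Proof.** Both integrands vanish where $p'=0$. Elsewhere,
$$|p'-gp|=\frac{h^2(p')^2}{p^2+h^2|p'|},\qquad g^2\le\frac{(p')^2}{p^2+h^2|p'|}=h^{-2}|p'-gp|.$$
It therefore suffices to prove the first bound.

Let $I$ be a connected component of $\{d\in(0,1):p'(d)\ne0\}$, and put $m_I=\sup_I|p'|$. The function $p$ is strictly monotone on $I$. Substituting $y=p(d)$ gives
$$\int_I|p'-gp|\le\int_I\frac{h^2m_I}{p^2+h^2m_I}|p'|\le\int_{\mathbb R}\frac{h^2m_I}{y^2+h^2m_I}\,\mathrm dy=\pi h\sqrt{m_I}.$$

At most two components have 0 or 1 as an endpoint. On any other component, $p'$ vanishes at both ends, so $p''$ vanishes somewhere inside by Rolle's theorem. This gives $\sup_I|p''|\le\int_I|p'''|$, and then $m_I\le|I|\int_I|p'''|$. By the Cauchy–Schwarz inequality, the sum of $\sqrt{m_I}$ over these components is at most $(\int|p'''|)^{1/2}$. Hence $\sum_I\sqrt{m_I}\le Q$. ∎

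**Lemma B.5.** *Let $R=1$. Suppose that $s=0$, or that $s>0$ and $\varphi$ spans the polynomials of degree at most $J$. For $\nu\in\mathcal H_s$, $\|\theta\|\le1$ and $0<h\le1/2$,*
$$\Big|\int\nu p_\theta'\Big|\le C\big(h^{s+1}+h^{-1/2}\|\nu p_\theta\|_2\big).$$

**Proof.** Write $p=p_\theta$. For $s=0$, apply Lemma B.4 to the decomposition $\int\nu p'=\int\nu(p'-gp)+\int g\nu p$.

Now let $s>0$ and $k=\lceil s\rceil-1$. For every interval $I$ and all polynomials $q$ and $p$ of degrees at most $k$ and $J$,
$$\int_I|qp'|\le C\Big(\frac1{|I|}\int_Iq^2p^2\Big)^{1/2}. \tag{B.3}$$
To see this, note that both sides are unchanged by affine changes of variable and are homogeneous in each polynomial. So we may take $I=[0,1]$ and coefficient vectors of norm one. On this compact set the left side is bounded, and the right side is continuous and never zero.

We may assume that $p$ is nonconstant. Let $\zeta_j$ be its complex roots, counted with multiplicity. Whenever the set $\{d\in[0,1]:|d-\zeta_j|<h\}$ is nonempty, cover it by an interval $I_j\subset[0,1]$ of length $2h$.

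Outside these intervals,
$$\Big|\frac{p'(d)}{p(d)}\Big|\le\sum_j\frac1{|d-\zeta_j|}\le\sum_j\frac1{\max(h,|d-\operatorname{Re}\zeta_j|)}.$$
The square of each term on the right has integral at most $4/h$. By the Cauchy–Schwarz inequality, this region contributes at most $2Jh^{-1/2}\|\nu p\|_2$ to $\int|\nu p'|$.

On $I_j$ we have $|d-\zeta_j|\le3h$. Since $|p'|\le C$ on the complex disc of radius 2, it follows that $|p|\le Ch$ on $I_j$. Let $q$ be the Taylor polynomial of $\nu$ of degree $k$ at the midpoint of $I_j$, so that $|\nu-q|\le Ch^s$ there. By (B.3),
$$\int_{I_j}|\nu p'|\le Ch^{s+1}+Ch^{-1/2}\Big(\int_{I_j}q^2p^2\Big)^{1/2}\le Ch^{s+1}+Ch^{-1/2}\big(\|\nu p\|_2+h^{s+3/2}\big).$$
There are at most $J$ such intervals, and summing proves the lemma. ∎

## C Proofs of Theorem 1 and Corollary 1

Put $\varepsilon=L/\sqrt T$.

**Upper bound.** Use the rule of Lemma B.3 with $\delta=T^{-1/2}$. Its size satisfies $\Gamma/\sqrt T=\omega(\varepsilon)/L$. Since $\omega$ is bounded, Lemma B.2 gives
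$$\mathbb E|\widehat\Delta-\Delta|\le C\big(T^{-1/2}+\omega(\varepsilon)/L\big).$$

**Lower bound.** Choose a pair $(\nu,\theta)$ that attains at least half of the supremum defining $\omega(\varepsilon)$. Divide $\nu$ by a constant depending only on $\mathcal M$, so that it is bounded by 1. Then
$$\nu\in\mathcal M,\qquad\|\nu^\top p_\theta\|_2\le\varepsilon,\qquad\Big|\int\nu^\top p_\theta'\Big|\ge c\,\omega(\varepsilon).$$
Compare $P(\nu,p_\theta,0)$ with $P(\nu,p_\theta,\kappa)$ for $\kappa=1/(5L)$. By (A.4), the divergence is at most $1/100$. The AMEs differ by $\kappa|\int\nu^\top p_\theta'|$. So (A.2) gives $\mathfrak R(T,L)\ge c\,\omega(\varepsilon)/L$.

Next, since $\omega\not\equiv0$, we can fix $\nu\in\mathcal M$ bounded by 1 and $\|\theta\|\le1$ with $\int\nu^\top p_\theta'\ne0$. Compare $P(\nu,0,0)$ with $P(\nu,p_\theta/(2\sqrt T),0)$. Even if the factors are observed, the divergence is
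$$\frac{T}{4}\cdot\frac{\mathbb E[(p_\theta(d_t)^\top f_t)^2]}{4T}\le\frac38.$$
The AMEs differ by $c/\sqrt T$, so $\mathfrak R(T,L)\ge c/\sqrt T$. The two lower bounds together prove Theorem 1.

**The corollary.** Theorem 1 states that $\sqrt T\,\mathfrak R(T,L)\asymp1+\omega(\varepsilon)/\varepsilon$. The ratio is finite and nonincreasing in $\varepsilon$. Either it is bounded, or it tends to infinity as $\varepsilon\to0$. In the second case it stays bounded along a sequence exactly when $L/\sqrt T$ stays away from zero. ∎

## D Proof of Theorem 2

### Proof of (i) and (ii)

Let $0<\varepsilon\le1$ and $h=\varepsilon^{2/(2s+3)}$. Applying Lemma B.5 with $h/2$ gives $\omega(\varepsilon)\le Ch^{s+1}$.

For the converse, fix a nonzero smooth function $\psi\ge0$ supported in $[-1/2,1/2]$. Set
$$p(d)=c_0(d-1/2),\qquad\nu(d)=c_0h^s\,\psi\big((d-1/2)/h\big).$$
For a small constant $c_0$, we have $\nu\in\mathcal H_s$ and $p=p_\theta$ with $\|\theta\|\le1$. Moreover,
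$$\|\nu p\|_2\le h^{s+3/2}=\varepsilon,\qquad\int\nu p'=c\,h^{s+1}.$$
Since $\omega$ is also nondecreasing and bounded, for all $\varepsilon>0$ we obtain
$$\omega(\varepsilon)\asymp\min(1,\varepsilon)^{(2s+2)/(2s+3)}.$$
Substituting this in Theorem 1 gives both rates.

By Lemma B.4, the rule (5) has bias $Ch$ and size $Ch^{-1/2}$ over $\mathcal H_0$, with $h$ now as in (5). Lemma B.2 then bounds its risk by
$$C\big\{T^{-1/2}+(Th)^{-1/2}+h/L\big\}\le C\big\{T^{-1/2}+(LT)^{-1/3}\big\}.$$

### Proof of (iii)

For a small constant $c_0$, take
$$p(d)=c_0(1,d,0,\dots,0)^\top,\qquad\nu(d)=c_0(-d,1,0,\dots,0)^\top.$$
Then $\nu\in\mathcal H_s$, $\nu^\top p\equiv0$ and $\int\nu^\top p'=c_0^2$. Hence $\omega\asymp1$, and Theorem 1 gives the rate.

By (A.3), the models $P(\nu,p,0)$ and $P(\nu,p,1/(5L))$ generate the same distribution of the data. Their AMEs differ by $c_0^2/(5L)$.

Finally, the rule $g_\theta=0$ has bias $C$ and size 0, so it attains the rate by Lemma B.2. ∎

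## E Proofs for Section 4

### Proof of Theorem 3

The maps $p\mapsto p(d)$ and $p\mapsto p'(d)$ are linear functionals on $H^3$ of norm at most $\sqrt2$. Use their Riesz representers in place of $\varphi(d)$ and $\varphi'(d)$. Then $\widehat w_t$, $\widehat z_t$ and $S_t$ belong to $H^3$, and $p_\theta=\theta$. Run Algorithm 1 with $\widehat\gamma=0$ and the rule (5), but with $h=T^{-1/3}$.

Assumption 1 places $\nu_t$ in $\mathcal H_0$ with radius $B^{5/4}$. By Lemma B.4, the rule has bias $Ch$ and size $Ch^{-1/2}$ on the unit sphere of $H^3$.

Steps 2 and 3 in the proof of Lemma B.2 use only inner products and the bounds on $\varphi$ and $\varphi'$, so they hold in $H^3$. Step 1 is replaced by the bound $\|\widehat\gamma-\gamma_K\|_{H^3}=\|\lambda_*/K\|_{H^3}\le C$, valid on $\mathcal E$. The risk is therefore at most
$$C\{(Th)^{-1/2}+h\}\le CT^{-1/3}.$$

For the lower bound, let $k=\lceil T^{1/6}\rceil$ and
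$$\nu(d)=\cos(2\pi kd),\qquad p(d)=(2\pi k)^{-3}\sin(2\pi kd).$$
We have $\|p\|_{H^3}\le\sqrt2$, and both $|p|$ and $|p'|$ are at most 1. Thus $P(\nu,0,0)$ and $P(\nu,p,0)$ belong to the model. With the factor observed, their divergence is
$$\frac T4\,\mathbb E[p(d_t)^2f_t^2]\le\frac32\,T(2\pi k)^{-6}<\frac12.$$
Their AMEs differ by $(2\pi k)^{-2}/2\ge cT^{-1/3}$. The result follows from (A.2). ∎

### Proof of Proposition 1

Take $p(d)=c_0(1+d)$ and $\nu(d)=c_0/(1+d)$ for a small constant $c_0$. Then $\nu\in\mathcal H_s$ and $\nu p\equiv c_0^2$.

Add the intercept $\alpha=-\kappa c_0^2$ to $P(\nu,p,\kappa)$. By (A.3), the distribution of the data no longer depends on $\kappa$. The AME is $(1+\kappa)c_0^2\log2$. Taking $\kappa=0$ and $\kappa=1/(5L)$ proves the claim. ∎

### Proof of Proposition 2

Take $\Lambda$ as in Appendix A, with independent dates and uniform $d_t$. For $\kappa\in\{0,1/(11L)\}$, define
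$$p(d)=(1,d,0,0)^\top,\qquad\nu(d)=(0,0,-d,1)^\top,$$
$$H=\begin{pmatrix}0&I_2\\I_2&0\end{pmatrix},\qquad V_\kappa=5(I_4+\kappa H)^{-1}.$$
Set $\lambda_*=(I_4+\kappa H)p$. Given $d_t=d$, draw independently
$$f_t\sim\mathcal N(\nu(d),V_\kappa),\qquad e_t\sim\mathcal N\big(0,\ I_L+\Lambda(5I_4-V_\kappa)\Lambda^\top\big),$$
and let the $u_{it}$ be independent of all other variables.

We have $\|5I_4-V_\kappa\|_{\rm op}\le5\kappa/(1-\kappa)\le1/(2L)$. The covariance of $e_t$ therefore has eigenvalues in $[1/2,3/2]$. The rows of $\Lambda$ have squared norm at most 8, so its absolute row sums are at most 5.

*(i)* Since $p^\top Hp=\nu^\top p=\nu^\top Hp=0$, we have
$$\nu^\top\lambda_*=0,\qquad V_\kappa\lambda_*=5p,\qquad\lambda_*^\top V_\kappa\lambda_*=5\|p\|^2.$$
Given $d_t=d$, the vector $x_t$ has mean $\Lambda\nu(d)$ and covariance $I_L+5\Lambda\Lambda^\top$. Hence the conditional Gaussian law of $(x_t,\lambda_*(d_t)^\top f_t)$ does not depend on $\kappa$. Neither does the law of the data, whatever $N$ is. Because $\lambda_*'=(0,1,0,\kappa)^\top$, the AME equals $\kappa$.

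*(ii)* When $\kappa=0$, $\Delta_t$ is the second coordinate of $f_t$. Given $(d_t,x_t)$, the vector $f_t$ is Gaussian with covariance $(L+1/5)^{-1}I_4$.

Reveal in addition $p(d_t)^\top f_t$. The remaining data then carry no further information on $f_t$. The conditional variance of $\Delta_t$ becomes
$$\frac1{L+1/5}\Big(1-\frac{d_t^2}{1+d_t^2}\Big)\ge\frac1{2L+2/5}\ge\frac1{3L}.$$
This bounds the mean squared error of every estimator from below. ∎
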